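\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tG}{\widetilde G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\lin}{span}

\begin{document}
\title{A sharp lower bound for inner product solvers\\
of Gaussian linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strohmer and Vershynin compared their randomized Kaczmarz algorithm with
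conjugate gradients on consistent systems $Ax=b$ with an $m\times n$ Gaussian
matrix. Both methods use only linear combinations of the rows and inner
products between such combinations. We determine how fast {\em any} method of
this kind can converge on these systems, for large $n$ and a budget of
$k\le n^{1.01}$ inner products. Memory, randomness and exact arithmetic are
unrestricted. If $n/m\to y\in(0,1)$, the best relative squared error is
$e^{-\rho k/n}$ up to factors depending on $y$, where $\rho>0$ solves
$\rho=1-e^{-\rho m/n}$. If $n^{1.1}\le m\le\exp(n^{0.01})$, it is
$(1+o(1))\frac nm e^{-k/n}$. The latter is attained by the randomized Kaczmarz
algorithm, started at $A^Tb/m$ and with the squared row norms replaced by $n$.
Thus, in this model and range, {\em not even the constant} in its rate can be
improved.
\end{abstract}

\section{Introduction and state of the art}

Consider a consistent system $Ax=b$, where the $m\times n$ matrix $A$ has rows
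$a_1,\dots,a_m$ and $m\ge n$. Strohmer and Vershynin~\cite{SV} proved that
Kaczmarz's method converges exponentially when its rows are drawn at random.
To compare it with the conjugate gradient method CGLS, they took $A$ with
independent $N(0,1)$ entries and aspect ratio $y=n/m$. Counted in inner
products of length $n$, their estimates of the cost of relative accuracy
$\eps$ are about
\begin{equation}\label{curves}
\frac{2n\log(1/\eps)}{(1-\sqrt y)^2}\ \text{ for Kaczmarz},\qquad
\frac{2n\log(1/\eps)}{y\log(1/y)}\ \text{ for CGLS}.
\end{equation}
For small $y$ the first is smaller, even if CGLS is given a subsystem of the
best size $en\times n$. How much room is there below these two curves? The
lower estimate in~\cite{SV} concerns only the algorithm of that paper. It does
not apply to momentum~\cite{LW}, to blocks~\cite{NT}, or to adaptive choices of
the rows.

Lower bounds for general iterative solvers usually count matrix-vector
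products. Building on \cite{NY,BHSW}, Derezi\'nski, Epperly and
Meyer~\cite{DEM} showed that $\Omega(\kappa\log(1/\eps))$ products are needed
in the worst case for condition number $\kappa$, with a constant that is sharp
within a factor of about four; see also~\cite{Sha}. A Kaczmarz step computes
just one coordinate of such a product, and for well-conditioned systems these
bounds fall short of~\eqref{curves} by a factor of order $n$. Scalar queries
$u^TAv$ were studied in~\cite{RWZ}, and Kacham and Woodruff~\cite{KW} bounded
the number of adaptive rounds of general linear measurements needed for
low-rank recovery. The lower bounds for finite sums in~\cite{WS} use more
unknowns than summands.

The closest results are for a single pass over Gaussian equations with limited
memory. There Sharan, Sidford and Valiant~\cite{SSV} proved that
$\Omega(n\log\log(1/\eps))$ equations are necessary, and a recent
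preprint~\cite{OAI} obtains $\Omega(n\log(1/\eps))$ for $O(n^2)$ bits of
memory. These results do not give the sharp constant, and they do not cover
methods that return to an equation, as both methods in~\eqref{curves} may do.

In this paper we find the optimal curve for the class of {\em inner product
algorithms} defined below, which contains both methods. Let
$\rho(y)\in(0,1)$ be the positive root of
\begin{equation}\label{rho}
\rho=1-e^{-\rho/y},\qquad 0<y<1 .
\end{equation}
If $A$ is Gaussian, $n/m\to y\in(0,1)$ and $\log(1/\eps)=o(n^{0.01})$, then
$$
\frac{2n\log(1/\eps)}{\rho(n/m)}+O_y(n)
$$
inner products are necessary and sufficient. Since $\rho(y)\to1$ as $y\to0$,
the Kaczmarz curve meets the optimal one in the extremely overdetermined
limit. We know of no earlier lower bound even of the order $n\log(1/\eps)$ in
this model.

The lower estimate is stated in Section~\ref{s:lower} and proved in
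Section~\ref{s:wishart}. Section~\ref{s:optim} shows that it is attained and
compares it with~\eqref{curves}.

\medskip
{\bf Inner product algorithms.}
Such an algorithm receives all of $b$. In each of $k$ steps it chooses
$u,v\in\R^m$ and receives the exact value of $\langle A^Tu,A^Tv\rangle$. It
then chooses $w\in\R^m$, and its output is $\hat x=A^Tw$. The choices are
arbitrary Borel functions of $b$, the earlier answers and a random seed. In the
lower bounds we allow more: a step may ask for $\tr(SAA^T)$ with any symmetric
matrix $S$.

Linear combinations of the rows are thus free, and so are their inner products
with the solution, since $\langle A^Tu,x\rangle=\langle u,b\rangle$. One
residual $b_i-\langle a_i,A^Tv\rangle$ costs one step, and an iteration of CGLS
costs $m+O(1)$ steps. The relaxed, greedy, block and accelerated Kaczmarz
methods, started at zero, also belong to the class. Methods that manipulate
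individual columns, such as Gaussian elimination, do not. We claim no lower
bound on arithmetic operations in general.

\section{The lower estimate}\label{s:lower}

Asymptotic notation refers to $n\to\infty$ and is uniform over algorithms.
Throughout we put $a=0.01$.

\begin{theorem}\label{main}
Let $A$ have independent $N(0,1)$ entries, let $n\le m\le\exp(n^a)$ and
$k\le n^{1+a}$. Fix $x\ne0$ and let $b=Ax$. With probability $1-o(1)$, the
output of any inner product algorithm with $k$ steps satisfies
\begin{equation}\label{low1}
\|\hat x-x\|_2^2\ge\frac{1-o(1)}{1+\frac mn e^{k/n}}\,\|x\|_2^2 .
\end{equation}
If $n/m\to y\in(0,1)$, then with probability $1-o(1)$ it also satisfies
\begin{equation}\label{low2}
\|\hat x-x\|_2^2\ge c_y\,e^{-\rho(n/m)k/n}\,\|x\|_2^2,
\end{equation}
where $c_y>0$ depends only on $y$.
\end{theorem}

We deduce this from two facts about Wishart matrices. Let $X$ be an $M\times n$
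standard Gaussian matrix and $G=XX^T/n$. Let $\Sy$ be the space of symmetric
$M\times M$ matrices with $\langle S,S'\rangle=\tr SS'$, and let $\Xi$ be an
independent standard Gaussian vector in $\Sy$. We assume
\begin{equation}\label{range}
k=O(n^{1+a}),\qquad M\ge n,\qquad \log M=O(n^a),\qquad L\asymp n^{2a},
\end{equation}
and put $\sigma=e^{-L}$ and $\tG=G+\sigma\Xi$. Positive constants $C,c$ may
depend on those implied in~\eqref{range}.

A {\em strategy} of length $k$, applied to $H\in\Sy$, chooses $S_t\in\Sy$ as a
Borel function of its earlier answers and receives
$\omega_t=\langle S_t,H\rangle$, for $t=1,\dots,k$. We always take the $S_t$
orthonormal. Nothing is lost by this: each $S_t$ can be replaced by its
normalized component orthogonal to the earlier ones, or by any new direction if
that component is zero. For positive definite $\Sigma,\Omega$ let
$$
D(\Sigma\|\Omega)=\langle\Omega^{-1},\Sigma-\Omega\rangle
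-\log\det\Sigma+\log\det\Omega\ \ge0 .
$$

\begin{proposition}\label{noisy}
Assume~\eqref{range}, and apply a strategy of length $k$ to $\tG$.

(a) With probability at least $1-\exp(-cn^{1-3a})$ there is a positive definite
$\Sigma$ that gives the same answers as $\tG$ and satisfies
$D(\Sigma\|I)\le k/n+n^{-a}$.

(b) If $n/M\to y\in(0,1)$, then with probability $1-o(1)$ there is such a
$\Sigma$ with $(\Sigma^{-1})_{11}\le C_y\,e^{\rho(n/M)k/n}$.
\end{proposition}

\begin{proposition}\label{exact}
Under~\eqref{range}, the answers of a strategy of length $k$ on $G$ and on
$\tG$ have laws at total variation distance $o(1)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose first that a strategy ends by choosing $w\in\R^M$. Append the
measurements $e_1e_1^T$ and $ww^T$, and take $\Sigma$ from
Proposition~\ref{noisy}. Then
$w^T\tG w=w^T\Sigma w\ge w_1^2/(\Sigma^{-1})_{11}$. If $\Sigma'$ is $\Sigma$
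without its first row and column, then
$$
D(\Sigma\|I)=D(\Sigma_{11}\|1)+D(\Sigma'\|I)
+\log\big(\Sigma_{11}(\Sigma^{-1})_{11}\big).
$$
Hence $w^T\tG w\ge e^{-k/n-o(1)}\tG_{11}w_1^2$, and in case (b) also
$w^T\tG w\ge c_ye^{-\rho(n/M)k/n}w_1^2$. These inequalities involve only the
answers. By Proposition~\ref{exact} they hold with probability $1-o(1)$ when
the strategy is applied to $G$ instead. As $G_{11}\to1$ in probability, we get
\begin{equation}\label{wGw}
w^TGw\ge\delta w_1^2\quad\text{with }\ \delta=(1-o(1))e^{-k/n},
\ \text{ respectively }\ \delta=c_ye^{-\rho(n/M)k/n}.
\end{equation}

Now return to the linear system. We may assume $\|x\|_2=1$. Write
$A=bx^T+X$, where $X=A(I-xx^T)$ is regarded as an $m\times(n-1)$ standard
Gaussian matrix, independent of $b$. Condition on $b$ and on the seed, and
rotate $\R^m$ so that $b=\|b\|_2e_1$. Since $AA^T=bb^T+XX^T$, the algorithm is
a strategy applied to $G=XX^T/(n-1)$. By~\eqref{wGw},
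$$
\|A^Tw-x\|_2^2=(1-\|b\|_2w_1)^2+(n-1)w^TGw
\ge\Big(1+\frac{\|b\|_2^2}{(n-1)\delta}\Big)^{-1},
$$
where we minimized over $w_1$. Finally $\|b\|_2^2/m\to1$ in probability, and
replacing $n-1$ by $n$ changes $\delta$ by a factor $1+o(1)$.
\end{proof}

\section{Adaptive measurements of a Wishart matrix}\label{s:wishart}

After a matrix-vector query, the unexplored part of a Wishart matrix is again
Wishart~\cite{BHSW}. Scalar measurements leave no such structure, so we bound
the joint density of all the answers instead. We tilt the law of $X$ to the
covariance that best fits the answers. This is the saddlepoint method of
Daniels~\cite{Da}, and the fit is an information projection in the sense of
Csisz\'ar~\cite{Cs}. The Gaussian approximation to the tilted density can fail
when many measurements involve the same direction, as they do in Kaczmarz's
method. There are few such directions, and we reveal their Gram matrix. This
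device is similar in spirit to the pinning lemma of~\cite{Mo}.

We use two standard facts about a standard Gaussian vector $Z$~\cite{BLM}:
$\operatorname{Var}f(Z)\le\E\|\nabla f(Z)\|^2$, and
$\E e^{s(f-\E f)}\le e^{s^2K^2/2}$ if $f$ is $K$-Lipschitz. We also use
Mirsky's inequality: the ordered singular values are a $1$-Lipschitz function
from the Frobenius norm to $\ell_2$. Fix
$$
q=\lceil n^{1-14a}\rceil,\qquad d=\lceil n^{30a}\rceil .
$$

\subsection{A density estimate}

For $\Sigma\succ0$ put $\|S\|_\Sigma^2=\tr(S\Sigma S\Sigma)$. This Euclidean
norm on $\Sy$ increases with $\Sigma$, and its dual is
$\|\cdot\|_{\Sigma^{-1}}$. For a subspace $U\subset\R^M$ let
$\Sym(U)=\lin\{uu^T:u\in U\}$. Given a subspace $\cS\subset\Sy$, take a basis
$(S_t)$ that is orthonormal for $\|\cdot\|_\Sigma$, and put
$\Lambda=\sum_t(\Sigma^{1/2}S_t\Sigma^{1/2})^2$. This matrix does not depend on
the basis, and $\tr\Lambda=\dim\cS$. With $Q$ the orthogonal projection onto
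$(\Sigma^{1/2}U)^\perp$, define the {\em load}
$$
\lambda(\cS,U,\Sigma)=\|Q\Lambda Q\|_2
=\sup_{0\ne v\perp U}\frac{\sum_t\|\Sigma^{1/2}S_tv\|_2^2}{v^T\Sigma^{-1}v}.
$$
The numerator is a squared Hilbert--Schmidt norm of the map $S\mapsto Sv$. So
the load changes by a factor of at most $16$ if $\Sigma$ is replaced by a
matrix between $\Sigma/2$ and $2\Sigma$. Adding one dimension to $\cS$ raises
the load by at most $1$, and enlarging $U$ does not raise it. The top $d$
eigenvectors of $\Lambda$ give a $U$ of dimension $d$ with load at most
$(\dim\cS)/d$.

Call a pair $(\cS,U)$ {\em light} if
$$
\Sym(U)\subset\cS,\qquad \dim\cS=O(n^{1+a}),\qquad \dim U\le2d,\qquad
\lambda(\cS,U,I)=O(q).
$$
Let $\cS^\circ$ be the orthogonal complement of $\Sym(U)$ in $\cS$, and
$k_0=\dim\cS^\circ$. With respect to $U\oplus U^\perp$, its elements have the
form $S=\left(\begin{smallmatrix}0&B\\B^T&R\end{smallmatrix}\right)$.

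\begin{lemma}\label{conc}
Let $(\cS,U)$ be light and $N\asymp n$. Let $W$ be a fixed $\dim U\times N$
matrix with $\frac N2I\preceq WW^T\preceq2NI$, and let $Z$ be a
$\dim U^\perp\times N$ standard Gaussian matrix. On $\cS^\circ$ define
$$
JS=(B^TW+RZ)/\sqrt N .
$$
Let $s$ and $\bar s$ be the ordered vectors of square roots of the eigenvalues
of $J^*J$ and $\E J^*J$. Then all $\bar s_i\in[\frac12,1]$, and all
$\bar s_i=1$ if $WW^T=2NI$. The function $f(Z)=\|s-\bar s\|_2$ has mean
$O(\sqrt{qn^a})$ and Lipschitz constant $O(\sqrt{q/n})$.
\end{lemma}

\begin{proof}
The claims about $\bar s$ follow from
$\E\|JS\|_F^2=\|B^TW\|_F^2/N+\|R\|_F^2$ and $\|S\|_F^2=2\|B\|_F^2+\|R\|_F^2$.
An orthonormal basis $(S_t)$ of $\cS^\circ$ satisfies
$\sum_tR_t^2\preceq\lambda I$, where $\lambda$ is the load. Hence $Z\mapsto J$
is $\sqrt{\lambda/N}$-Lipschitz in the Hilbert--Schmidt norm, and so is $f$.
The gradient of $\langle JS_i,JS_t\rangle$ is $(R_iJS_t+R_tJS_i)/\sqrt N$.
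Summing the variances over $i,t$ gives
$$
\E\|J^*J-\E J^*J\|_F^2\le\frac{4\lambda}N\sum_t\E\|JS_t\|_F^2
\le\frac{4\lambda k_0}N .
$$
Since $|s_i-\bar s_i|\le2|s_i^2-\bar s_i^2|$, Mirsky's inequality bounds
$\E f$.
\end{proof}

\begin{lemma}\label{dens}
Let $(\cS,U)$ be light. Let $\nu$ be a centered Gaussian vector in $\cS$,
independent of $G$, with covariance between $e^{-3L}I$ and $e^{-L}I$. At every
point whose $U\times U$ block is within $e^{-L}$ of the identity, the density
of $P_\cS G+\nu$ is at most
$$
(n/4\pi)^{\dim\cS/2}\exp(Cn^{1-4a}).
$$
\end{lemma}

\begin{proof}
Write $X_U,X_\perp$ for the two blocks of rows of $X$, and condition on $X_U$.
The conditional density is a product of two factors. The first is a value of
the density of the $\Sym(U)$ component of $\nu$, and is at most $e^{Cd^2L}$.
The second is a value of the density of $P_{\cS^\circ}G+\nu'$. Here $\nu'$ is
the rest of $\nu$ given that component, a Gaussian vector with covariance at
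least $\gamma I$, where $\gamma=e^{-3L}$. If $\|X_UX_U^T-nI\|_2>1$, the first
factor is at most $\exp(Cd^2L-e^L/8n^2)$ and the second is at most
$\gamma^{-k_0/2}$, so the product is less than $1$.

We may therefore assume $X_UX_U^T\succeq2NI$ with $N=\lfloor(n-1)/2\rfloor$.
Take $WW^T=2NI$ in Lemma~\ref{conc}. For $S\in\cS^\circ$ we have
$\frac n2\langle S,G\rangle=\langle B^TX_U,X_\perp\rangle
+\frac12\langle X_\perp,RX_\perp\rangle$. Gaussian integration gives
\begin{align*}
\big|\E e^{i\frac n2\langle S,G\rangle}\big|
&=\det(I+R^2)^{-n/4}\exp\big(-\tfrac12\tr X_U^TB(I+R^2)^{-1}B^TX_U\big)\\
&\le\det(I+R^2)^{-N/2}\exp\big(-\tfrac12\tr W^TB(I+R^2)^{-1}B^TW\big)\\
&=\E\exp\big(-\tfrac N2\|JS\|_F^2\big).
\end{align*}
By Fourier inversion, the second factor is at most
$$
\Big(\frac n{4\pi}\Big)^{k_0}\!\int_{\cS^\circ}
\E e^{-\frac N2(\|JS\|_F^2+\gamma\|S\|_F^2)}dS
=\Big(\frac n{4\pi}\cdot\frac n{2N}\Big)^{k_0/2}\E\det(J^*J+\gamma I)^{-1/2}.
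$$
For all $s\ge0$ we have $-\frac12\log(s^2+\gamma)\le3L|s-1|$. So the last
expectation is at most
$$
\E e^{3L\sqrt{k_0}f}\le\exp\big(CL\sqrt{k_0qn^a}+CL^2k_0q/n\big)
\le\exp(Cn^{1-4a}).
$$
The factors $(n/2N)^{k_0/2}$ and $e^{Cd^2L}$ are absorbed in this bound.
\end{proof}

\subsection{Fitting a covariance to the answers}\label{ss:fit}

We embed the given strategy in a longer one, applied to $\tG$. It has
$T=\lceil k/(q-4d^2)\rceil$ phases of $q$ measurements each. With $k'=Tq$ we
have $T=O(n^{15a})$ and $k\le k'\le k+O(q)$. Put
$$
r_*=n^{-3a/2},\qquad D_*=k/n+n^{-a},\qquad \Sigma^+=\Sigma+e_1e_1^T .
$$
The matrices $\Sigma^+$, and $H_j$ below, are needed only for part (b). Start
with $\Sigma_0=I$, and let $\cS_j=\{0\}$ and $U_j=\{0\}$ for $j\le0$. Phase $j$
runs as follows.

\begin{enumerate}
\item Measure $H_{j-1}=\Sigma_{j-1}^{-1}-(\Sigma_{j-1}^+)^{-1}$, and then a
basis of $\Sym(U_{j-1})$. This takes at most $4d^2$ measurements. Spend the
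rest of the phase on the given strategy, or arbitrarily once it has finished.

\item Let $\cS_j$ be the span of all measurements so far, and let
$\cA_j=\tG+\cS_j^\perp$ be the set of matrices consistent with the answers. Let
$r_j$ be the distance from $\Sigma_{j-1}$ to $\cA_j$ in
$\|\cdot\|_{\Sigma_{j-1}^{-1}}$, and let $\bar r_j=\min(r_j,r_*)$. Let
$\Sigma_j$ minimize $D(\cdot\|I)$ over the positive definite matrices in
$$
\Sigma_{j-1}+(\bar r_j/r_j)(\cA_j-\Sigma_{j-1}),\qquad\text{where }0/0=1 .
$$

\item {\em Abort} if $r_j>r_*$ or $D(\Sigma_j\|I)>D_*$. Otherwise
$\Sigma_j\in\cA_j$. Choose $U_j$ of dimension at most $2d$ such that
$\lambda(\cS_j,U_j,\Sigma_j)$ and $\lambda(\cS_j,U_j,\Sigma_j^+)$ are at most
$k'/d$.
\end{enumerate}

The affine space in step 2 contains a positive definite matrix, because
$\bar r_j<1$. So the minimizer exists, and it satisfies
$\Sigma_j^{-1}-I\in\cS_j$. The same relation for $j-1$ gives
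$D(\Sigma\|I)=D(\Sigma\|\Sigma_{j-1})+D(\Sigma_{j-1}\|I)$ on $\cA_{j-1}$, which
contains that affine space. Thus $\Sigma_j$ also minimizes
$D(\cdot\|\Sigma_{j-1})$, and
$$
D(\Sigma_j\|I)=D_1+\dots+D_j,\qquad D_i:=D(\Sigma_i\|\Sigma_{i-1}).
$$
By Taylor's formula,
\begin{equation}\label{taylor}
|D(\Sigma\|\Omega)-t^2/2|\le t^3\qquad\text{if }\
t=\|\Sigma-\Omega\|_{\Omega^{-1}}\le1/2 .
\end{equation}
Since $D(\cdot\|\Omega)$ increases along rays from $\Omega$, it follows that
\begin{equation}\label{step}
|D_j-\bar r_j^2/2|\le\bar r_j^3,\qquad
\|\Sigma_j-\Sigma_{j-1}\|_{\Sigma_{j-1}^{-1}}\le2\bar r_j .
\end{equation}
In particular $D(\Sigma_j\|I)\le D_*+1$ in every phase that is reached. So the
eigenvalues of $\Sigma_j$ lie between $e^{-Cn^a}$ and $e^{Cn^a}$. Also, any
three consecutive $\Sigma_j$ are within a factor $2$ of one another, whence
\begin{equation}\label{load}
\Sym(U_{j-2})\subset\cS_{j-1},\qquad
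\lambda(\cS_j,U_{j-2},\Sigma_j)\le16k'/d+2q=O(q).
\end{equation}

Let $S_1,S_2,\dots$ be the measurements of the longer strategy, and put
$$
V_j(\Sigma)=\tfrac12\log\det\big[\tr(S_s\Sigma S_t\Sigma)\big]_{s,t\le jq}.
$$
Although this determinant has order $jq$, one phase changes it no more than it
would change a determinant of order $O(q)$.

\begin{lemma}\label{volume}
We have $|V_j(\Sigma_j)-V_j(\Sigma_{j-1})|\le Cq\bar r_j$ and
$|V_j(\Sigma_j^+)-V_j(\Sigma_{j-1}^+)|\le Cq\bar r_j$.
\end{lemma}

\begin{proof}
Let $\Sigma$ move along either segment in unit time. The derivative of $V_j$
is $\langle\Lambda,\Delta\rangle$, where $\Lambda$ belongs to $(\cS_j,\Sigma)$
and $\Delta=\Sigma^{-1/2}(\Sigma_j-\Sigma_{j-1})\Sigma^{-1/2}$.
By~\eqref{step}, $\|\Delta\|_F\le4\bar r_j$. Write
$\Lambda=\Lambda'+\Lambda''$, where $\Lambda'$ belongs to $(\cS_{j-2},\Sigma)$.
Then $\|\Lambda''\|_F\le\tr\Lambda''\le2q$. Let $Q$ project onto
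$(\Sigma^{1/2}U_{j-2})^\perp$. Since $\Sigma_j-\Sigma_{j-1}$ is orthogonal to
$\Sym(U_{j-2})$, we have $(I-Q)\Delta(I-Q)=0$. Therefore
$|\langle\Lambda',\Delta\rangle|\le2\|\Lambda'Q\|_F\|\Delta\|_F$, and
$$
\|\Lambda'Q\|_F^2\le\tr\Lambda'\cdot\|Q\Lambda'Q\|_2\le16k'^2/d=O(q^2).
$$
This proves both estimates.
\end{proof}

In phase $j$, orthonormalize $S_1,\dots,S_{jq}$ in this order with respect to
$\|\cdot\|_{\Sigma_{j-1}}$. Pair the last $q$ resulting matrices with
$\tG-\Sigma_{j-1}$ to obtain $\zeta_j\in\R^q$. Then $\|\zeta_j\|_2=r_j$. Each
coordinate of $\zeta$ has the form $(\omega_t-m_t)/h_t$, where $m_t$ and
$h_t>0$ depend only on earlier answers. By Fubini's theorem we may therefore
change variables with $d\omega=\prod h_t\,d\zeta$. Lemma~\ref{volume} gives
\begin{equation}\label{jac}
\sum_{t\le jq}\log h_t
=\sum_{i\le j}\big(V_i(\Sigma_{i-1})-V_{i-1}(\Sigma_{i-1})\big)
\le V_j(\Sigma_j)+Cq\sum_{i\le j}\bar r_i .
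\end{equation}
Orthonormalizing with respect to $\|\cdot\|_{\Sigma_{j-1}^+}$ instead, and
pairing with the same matrix $\tG-\Sigma_{j-1}$, we obtain $\zeta_j^+$ and
$h_t^+$. They satisfy~\eqref{jac} with $V_j(\Sigma_j^+)$ on the right.

\subsection{Proof of Proposition~\ref{noisy}(a)}

It suffices to show that aborting is unlikely. Fix answers $\omega\in\R^{jq}$
for which phase $j$ is reached. They determine the measurements, and hence the
map $F_\omega(X)=(\langle S_t,G\rangle)_{t\le jq}$. The density of the answers
is $p(\omega)=\E\varphi(\omega-F_\omega(X))$, where $\varphi$ is the
$N(0,\sigma^2I)$ density.

Let $\E_j$ denote expectation when the columns of $X$ have covariance
$\Sigma_j$, and put $\Theta=\Sigma_j^{-1}-I\in\cS_j$. The standard law of $X$
has density
$$
\exp\big(-\tfrac n2D(\Sigma_j\|I)+\tfrac n2\langle\Theta,G-\Sigma_j\rangle\big)
$$
with respect to this one. For any $H\in\cA_j$,
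$$
\langle\Theta,H-\Sigma_j\rangle
=\Big(\frac{r_j}{\bar r_j}-1\Big)
\langle\Sigma_j^{-1}-\Sigma_{j-1}^{-1},\Sigma_j-\Sigma_{j-1}\rangle
\le-\Big(\frac{r_j}{\bar r_j}-1\Big)D_j,
$$
because the last inner product equals $-D_j-D(\Sigma_{j-1}\|\Sigma_j)$. We
absorb the remaining factor $\exp(\frac n2\langle\Theta,G-H\rangle)$ into
$\varphi$ by completing the square. This moves $\omega$ to a point $\omega'$ at
distance $n\sigma^2\|\Theta\|_F/2$, and costs a factor
$\exp(n^2\sigma^2\|\Theta\|_F^2/8)\le2$. Thus, for every Borel set $\cB$ of
matrices $X$,
\begin{equation}\label{tilt}
\E\big[\varphi(\omega-F_\omega(X))1_\cB\big]
\le2\exp\Big(-\frac n2\sum_{i\le j}\frac{r_i}{\bar r_i}D_i\Big)
\E_j\big[\varphi(\omega'-F_\omega(X))1_\cB\big].
\end{equation}

Take $\cB$ to be the whole space. Pass to $\Sigma_j^{-1/2}X$ and to an
orthonormal basis of $\Sigma_j^{1/2}\cS_j\Sigma_j^{1/2}$. This linear change of
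the answers has determinant $e^{-V_j(\Sigma_j)}$. By~\eqref{load}, the new
space forms a light pair with $\Sigma_j^{1/2}U_{j-2}$. The noise now has
covariance between $\sigma^2e^{-Cn^a}I$ and $\sigma^2e^{Cn^a}I$. The answers
$\omega$ agree with $\Sigma_j$ on $\Sym(U_{j-2})$, and the shift to $\omega'$
has size less than $e^{-L}$. So Lemma~\ref{dens} applies and yields
\begin{equation}\label{density}
p(\omega)\le\Big(\frac n{4\pi}\Big)^{jq/2}
\exp\Big(-V_j(\Sigma_j)-\frac n2\sum_{i\le j}\frac{r_i}{\bar r_i}D_i
+Cn^{1-4a}\Big).
\end{equation}
By \eqref{step} and~\eqref{jac}, on the event that phase $j$ is reached, the
density of $(\zeta_1,\dots,\zeta_j)$ is at most
$e^{Cn^{1-4a}}\prod_{i\le j}\psi(\zeta_i)$. Here, for $z\in\R^q$, $r=\|z\|_2$
and $\bar r=\min(r,r_*)$,
$$
\psi(z)=(n/4\pi)^{q/2}\exp\big(-\tfrac n4r\bar r(1-2\bar r)+Cq\bar r\big).
$$
This bound no longer depends on the strategy.

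Let $t_0=C_1\sqrt{q/n}$ with a large constant $C_1$. Since
$\int_{\R^q}e^{-\beta\|z\|_2}dz\le(C\sqrt q/\beta)^q$, for $t\ge t_0$ we have
\begin{equation}\label{tail}
\int_{r>t}(n/4\pi)^{q/2}e^{-nrt/8}dz
\le e^{-nt^2/16}\big(C\sqrt{q/n}\,/t\big)^q\le e^{-nt^2/16}.
\end{equation}
As $q=o(nt_0)$ and $t_0<r_*$, this gives
$\int_{r>r_*}\psi\le e^{-nr_*^2/16}$. Moreover, for $0\le s\le1/8$,
\begin{equation}\label{mgf}
\int_{r\le r_*}\psi(z)\exp\big(\tfrac{sn}4r^2(1+2r)+\tfrac n{32}z_1^2\big)dz
\le(1-s)^{-q/2}e^{Cqt_0}.
\end{equation}
Indeed, for $r\le t_0$ the total exponent is at most
$-\frac n4(1-s-4t_0)r^2+\frac n{32}z_1^2+Cqt_0$, and we integrate a Gaussian.
For $t_0<r\le r_*$ it is at most $-nrt_0/8$, and we use~\eqref{tail}.

Note that $Tqt_0=O(n^{1-6a})$. Hence phase $j$ is reached with $r_j>r_*$ with
probability at most $\exp(Cn^{1-4a}-n^{1-3a}/16)$. If $\Omega_j$ is the event
that it is reached with $r_j\le r_*$, then \eqref{step} and~\eqref{mgf} give
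\begin{equation}\label{moment}
\E\,1_{\Omega_j}\exp\Big(\frac{sn}2D(\Sigma_j\|I)
+\frac n{32}\sum_{i\le j}\zeta_{i,1}^2\Big)\le(1-s)^{-k'/2}e^{Cn^{1-4a}}.
\end{equation}
By Markov's inequality,
$$
\PP\big(\Omega_j,\ D(\Sigma_j\|I)>D_*\big)
\le\exp\big(-\tfrac s2(nD_*-k')+\tfrac12s^2k'+Cn^{1-4a}\big).
$$
Here $nD_*-k'\ge n^{1-a}/2$. Taking $s$ to be a small multiple of $n^{-2a}$
makes the right side at most $\exp(-cn^{1-3a})$. We sum over $j\le T$ and take
$\Sigma=\Sigma_T$. \qed

\subsection{Proof of Proposition~\ref{noisy}(b)}

We now use that there are only $M$ rows. Work on the event that there is no
abort, where $\sum r_j^2=O(n^a)$ and hence $\sum r_j^3=o(1)$.
By~\eqref{moment} with $s=0$, we may also assume
$\sum_j\zeta_{j,1}^2\le n^{-2a}$. Put $D=D(\Sigma_T\|I)$ and
$$
\ell=\log\frac{\det\Sigma_T^+}{\det\Sigma_T}
=\log\big(1+(\Sigma_T^{-1})_{11}\big)=O(n^a).
$$
The logarithms of the determinants telescope, and we obtain
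\begin{equation}\label{telescope}
\sum_jD(\Sigma_j^+\|\Sigma_{j-1}^+)
=D-\ell+\log2-\sum_j\langle H_{j-1},\Sigma_j-\Sigma_{j-1}\rangle .
\end{equation}
Since $H_{j-1}$ is measured first in phase $j$, the $j$th term of the last sum
is $\pm\eta_j\zeta_{j,1}$, where $\eta_j$ is the distance from $H_{j-1}$ to
$\cS_{j-1}$ in $\|\cdot\|_{\Sigma_{j-1}}$. Clearly $\eta_1\le1$. For $j\ge2$ we
have $H_{j-2}\in\cS_{j-1}$, so by~\eqref{step} and the monotonicity of the
norms,
$$
\eta_j\le\|\Sigma_{j-1}^{-1}-\Sigma_{j-2}^{-1}\|_{\Sigma_{j-1}}
+\|(\Sigma_{j-1}^+)^{-1}-(\Sigma_{j-2}^+)^{-1}\|_{\Sigma_{j-1}^+}\le Cr_{j-1}.
$$
By the Cauchy--Schwarz inequality the last sum in~\eqref{telescope} is
$O(n^{-a/2})$. Next,
$\|\zeta_j^+\|_2\le\|\Sigma_j-\Sigma_{j-1}\|_{(\Sigma_{j-1}^+)^{-1}}\le2r_j$.
So \eqref{taylor} and~\eqref{telescope} yield
\begin{equation}\label{energy}
\tfrac12\sum_j\|\zeta_j^+\|_2^2\le D-\ell+\log2+o(1).
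\end{equation}

Let $\rho=\rho(n/M)$ and $n'=n/(1-\rho)$. On the answers that lead to no abort
define
$$
p'(\omega)=\Big(\frac{n'}{4\pi}\Big)^{k'/2}
\exp\Big(-\frac{n'}4\sum_j\|\zeta_j^+\|_2^2\Big)\prod_t\frac1{h_t^+}.
$$
Changing variables to $\zeta^+$ shows that $\int p'\le1$. Therefore
$p(\omega)\ge e^{-\sqrt n}p'(\omega)$, except with probability $e^{-\sqrt n}$.
We insert \eqref{density}, \eqref{energy} and the version of~\eqref{jac} for
$h_t^+$. Since $q\sum r_j=O(q\sqrt{Tn^a})=o(n)$, the result is
$$
n'(\ell-\log2)\le(n'-n)D-k'\log\frac{n'}n
+2\big(V_T(\Sigma_T^+)-V_T(\Sigma_T)\big)+o(n).
$$
The form $\|\cdot\|^2_{\Sigma_T^+}$ dominates $\|\cdot\|^2_{\Sigma_T}$. So
their relative determinant on $\cS_T$ is at most their relative determinant on
all of $\Sy$, which is $e^{(M+1)\ell}$. Furthermore $n'-n=\rho n'$, and
$\log(n'/n)=\rho M/n$ by~\eqref{rho}. With $D\le k/n+o(1)$ and $k'\ge k$ we
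arrive at
$$
(n'-M)\,\ell\le(n'-M)\,\rho k/n+n'\log2+o(n).
$$
Finally $M/n=-\rho^{-1}\log(1-\rho)<1/(1-\rho)$, so $(n'-M)/n'$ tends to a
positive limit depending on $y$. Hence $\ell\le\rho k/n+C_y$. \qed

\subsection{Removing the noise: proof of Proposition~\ref{exact}}

We may assume $k\ge n$. Apply the strategy to $\tG$, and let $\cS$ be the span
of its measurements. We first show that with probability $1-o(1)$
\begin{equation}\label{good}
\|X\|_F\le e^{Cn^a},\qquad
\|SX\|_F\ge e^{-Cn^a}\|S\|_F\quad\text{for all }S\in\cS .
\end{equation}
The first bound, and also $\sigma\|\Xi\|_F\le e^{-L/2}$, hold with probability
$1-o(1)$ by Markov's inequality. Split $X=(X_1,X_2)$, where $X_1$ has
$N=\lfloor n/2\rfloor$ columns, and put $k_1=\lceil n^{1-10a}\rceil$.

\medskip\noindent
{\em Step 1: $X_1$ gives the lower bound on a subspace of codimension at most
$2k_1$.}
Run the longer strategy of Section~\ref{ss:fit}, and suppose that it does not
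abort. Consider the light pair formed by
$\Sigma_T^{1/2}\cS_T\Sigma_T^{1/2}$ and $U=\Sigma_T^{1/2}U_{T-2}$. Let $W$ and
$Z$ be the blocks of rows of $\Sigma_T^{-1/2}X_1$ corresponding to $U$ and
$U^\perp$. Since $\Sigma_T$ agrees with $\tG$ on $\Sym(U_{T-2})$, the $U$-rows
of $\Sigma_T^{-1/2}X$ have Gram matrix $n(I+o(1))$. Multiplying $X$ on the
right by an independent uniformly distributed orthogonal matrix changes neither
its law nor the answers. As $\dim U=o(n)$, it follows that $WW^T=N(I+o(1))$
with probability $1-o(1)$.

For fixed answers $\omega$, let $\cB_\omega$ be the set of $X$ for which
$\frac N2I\preceq WW^T\preceq2NI$ and the operator $J$ of Lemma~\ref{conc} has
more than $k_1$ singular values below $1/4$. On this set $f\ge\sqrt{k_1}/4$.
Under $\E_T$ the blocks $W,Z$ are independent and standard Gaussian, so by
Lemma~\ref{conc}
$$
\E_T1_{\cB_\omega}\le\exp(-ck_1n/q)\le\exp(-cn^{1+4a}).
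$$
Now integrate~\eqref{tilt} over $\omega$, using $\varphi\le\sigma^{-k'}$ and
$|\omega_t|\le\|\Sigma_T\|_F\le e^{Cn^a}$. We find that the actual answers
satisfy $X\in\cB_\omega$ with probability at most
$\exp(Cn^{1+3a}-cn^{1+4a})=o(1)$. The matrix $B^TW+RZ$ is a block of rows of
$(\Sigma_T^{1/2}S\Sigma_T^{1/2})(\Sigma_T^{-1/2}X_1)$, and
$\dim\Sym(U)\le k_1$. Thus $\|SX_1\|_F\ge e^{-Cn^a}\|S\|_F$ on a subspace of
codimension at most $2k_1$ in $\cS_T$. The same then holds in
$\cS\subset\cS_T$.

\medskip\noindent
{\em Step 2: $X_2$ takes care of the other directions.}
Let $\cV\subset\cS$ be spanned by the $2k_1$ lowest eigenvectors of the form
$\|SX_1\|_F^2$. Choose an orthonormal basis of $\cV$ as a Borel function of
$X_1$ and the answers. Fix an $e^{-L}$-net of the unit sphere of $\R^{2k_1}$
with $\exp(O(n^{1-8a}))$ points. Each of its points then names a unit matrix
$S\in\cV$.

Condition on $X_1$. Our strategy becomes a strategy for
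$(X_2X_2^T+n\sigma\Xi)/(n-N)$, to which Proposition~\ref{noisy}(a) applies. For
each point of the net, append the measurement $S^2$. Except with probability
$\exp(-cn^{1-3a})$, its answer equals $\langle S^2,\Sigma\rangle$ for some
$\Sigma\succeq e^{-Cn^a}I$. We take a union bound over the net and subtract the
noise. Passing from the net to the sphere, we get
$\|SX_2\|_F\ge e^{-Cn^a}\|S\|_F$ on $\cV$. For $S=S'+S''\in\cS$ with
$S'\in\cV$ and $S''\perp\cV$, we now have
$$
\|SX_1\|_F\ge e^{-Cn^a}\|S''\|_F,\qquad
\|SX_2\|_F\ge e^{-Cn^a}\|S'\|_F-e^{Cn^a}\|S''\|_F .
$$
Together these give~\eqref{good} with a larger $C$.

\medskip\noindent
{\em Step 3: absorbing the noise into $X$.}
For $\omega\in\R^k$ let $F_\omega$ be the measurement map of the given
strategy, and let $\cG_\omega$ be the set of $X$ satisfying~\eqref{good} for
these measurements. On the regular part of the level set $\{F_\omega=z\}$, let
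$\mu_{\omega,z}$ be the surface measure, multiplied by the Gaussian density of
$X$ and divided by $\det(F_\omega'F_\omega'^*)^{1/2}$. By the coarea formula,
for every Borel set $E\subset\R^k$,
\begin{align*}
\PP(\text{answers on }G\text{ lie in }E)
&\ge\int_E\mu_{\omega,\omega}(\R^{M\times n})\,d\omega,\\
\PP(\text{answers on }\tG\text{ lie in }E)
&\le o(1)+\int_E\int_{\|z-\omega\|_2\le e^{-L/2}}
\varphi(\omega-z)\,\mu_{\omega,z}(\cG_\omega)\,dz\,d\omega .
\end{align*}
In the first line the formula is applied to one measurement at a time, on the
level set of the earlier ones, where that measurement is a fixed polynomial.
Critical points are discarded.

Fix $\omega$ and $z$ as in the second line, and consider the vector field
$F_\omega'^*(F_\omega'F_\omega'^*)^{-1}(\omega-z)$. We have
$F_\omega'(X)^*\theta=\frac2n\sum\theta_tS_tX$, and the second derivative of
$F_\omega$ has norm at most $1$. So on an $e^{-Cn^a}$-neighborhood of
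$\cG_\omega$, the field, its derivative and its divergence are all at most
$e^{-L/2+Cn^a}$. Its flow $\Phi$ at time $1$ is therefore a diffeomorphism near
$\cG_\omega$. It changes both volume and the Gaussian density by factors
$1+o(1)$, and it satisfies $F_\omega\circ\Phi=F_\omega+\omega-z$. Consequently
$\mu_{\omega,z}(\cG_\omega)\le(1+o(1))\mu_{\omega,\omega}(\R^{M\times n})$. The
second probability above thus exceeds the first by at most $o(1)$, uniformly in
$E$. \qed

\section{Optimality}\label{s:optim}

\subsection{Extremely overdetermined systems}

Here~\eqref{low1} is attained by the algorithm of~\cite{SV}. To avoid paying
for the row norms we replace them by their typical value. We start from a point
that costs no inner products:
\begin{equation}\label{rk}
x_0=\frac1mA^Tb,\qquad x_{t+1}=x_t+\frac{b_i-\langle a_i,x_t\rangle}{n}\,a_i,
\end{equation}
where $i$ is drawn uniformly and independently at each step.

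\begin{theorem}
In the setting of Theorem~\ref{main}, let $m\ge n^{1.1}$. With probability
$1-o(1)$ over $A$, the iteration~\eqref{rk} satisfies
$\E\|x_k-x\|_2^2\le(1+o(1))\frac nme^{-k/n}\|x\|_2^2$, where the expectation is
over the choice of rows.
\end{theorem}

\begin{proof}
We follow the computation in~\cite{SV}. With probability $1-o(1)$, all
$\|a_i\|_2^2/n$ and all eigenvalues of $A^TA/m$ are $1+O(n^{-0.05})$. One step
then lowers the squared error on average by
$$
\frac1{mn}\sum_i\Big(2-\frac{\|a_i\|_2^2}n\Big)\langle a_i,x_t-x\rangle^2
\ge\frac{1-O(n^{-0.05})}n\,\|x_t-x\|_2^2 .
$$
After $k\le n^{1.01}$ steps this gives the factor $(1+o(1))e^{-k/n}$. For
$\|x\|_2=1$, the decomposition $A=bx^T+X$ shows that
$\|x_0-x\|_2^2=(\|b\|_2^2/m-1)^2+\|X^Tb\|_2^2/m^2$. This is $(1+o(1))n/m$ with
probability $1-o(1)$.
\end{proof}

\subsection{Moderately overdetermined systems}

To attain~\eqref{low2} we sweep through blocks of rows and keep all search
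directions. With one block this is Craig's form of conjugate
gradients~\cite{Cr}. Minimizing the error over accumulated Kaczmarz directions
is also a known device, see~\cite{Ri}.

\begin{algorithm}\label{alg}
Form $p=\lceil n^{0.1}\rceil$ disjoint blocks of $l=\lfloor m/p\rfloor$
equations. Let $A_tx=b_{(t)}$ be block number $t\bmod p$, and let $x_0=0$. For
$t=0,1,\dots$ compute $u_t=b_{(t)}-A_tx_t$ and $g_t=A_t^Tu_t$, and let
$x_{t+1}$ be the orthogonal projection of $x$ onto
$\cK_{t+1}=\lin(g_0,\dots,g_t)$.
\end{algorithm}

Since $\langle g_t,x\rangle=\langle u_t,b_{(t)}\rangle$ is known, step $t$
needs $l+t+1$ inner products.

\begin{theorem}\label{upper}
In the setting of Theorem~\ref{main}, let $n/m\to y\in(0,1)$. With probability
$1-o(1)$, Algorithm~\ref{alg} reaches a squared error of at most
$C_ye^{-\rho(n/m)k/n}\|x\|_2^2$ within $k$ inner products.
\end{theorem}

\begin{proof}
Let $\|x\|_2=1$, $z_t=x-x_t$ and $\pi_t=\|z_t\|_2^{-2}$, with $\pi_t=0$ for
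$t<0$. We derive an exact recursion for $\pi_t$ by Gaussian conditioning, as
in~\cite{Bo}; for conjugate gradients compare~\cite{PT}.

Let $V$ and $Y$ be the spans of the $z_s$ and of the $u_s$, respectively, over
the earlier visits $s=t-p,t-2p,\dots$ to the current block. So far $A_t$ has
been applied only to $V$, and $A_t^T$ only to $Y$. Hence, given the past, the
compression of $A_t$ to a map $V^\perp\to Y^\perp$ is standard Gaussian. We
have $A_tV\subset Y$. Also $u_t=A_tz_t\perp Y$, because $z_t\perp g_s$ for
$s<t$. Thus $u_t=P_{Y^\perp}A_tv$ with $v=P_{V^\perp}z_t$. Since
$\langle z_s,z_{s'}\rangle=1/\pi_{\max(s,s')}$, we find
$v=z_t-(\pi_{t-p}/\pi_t)z_{t-p}$, the last term being absent for $t<p$.
Therefore
$$
\|u_t\|_2^2=\frac{\pi_t-\pi_{t-p}}{\pi_t^2}\,\xi_t,
\qquad \xi_t\sim\chi^2_{l-\dim Y}.
$$
The component of $g_t$ along $z_t$ has squared length $\pi_t\|u_t\|_2^4$. The
space $\cK_t\oplus\R z_t$ contains $V$ and $v$. So, given the past and $u_t$,
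the component of $g_t$ orthogonal to this space is Gaussian, with squared
length $\|u_t\|_2^2\xi_t'$, where $\xi_t'\sim\chi^2_{n-1-\dim\cK_t}$. We get
$z_{t+1}$ by projecting $z_t$ away from the sum of these two components, which
gives
\begin{equation}\label{rec}
\pi_{t+1}=\pi_t+(\xi_t/\xi_t')(\pi_t-\pi_{t-p}).
\end{equation}

Put $\beta=l/n$ and $\beta'=(1-n^{-0.1})\beta$. There are $O(n^{0.11})$ steps,
so with probability $1-o(1)$ all ratios $\xi_t/\xi_t'$ are at least $\beta'$.
Define $\theta$ by $\beta'\sum_{j=1}^pe^{-\theta\beta j}=1$. The left side is a
Riemann sum for $(1-e^{-\theta m/n})/\theta$, and hence
$\theta=\rho(n/m)+O(n^{-0.1})$. By~\eqref{rec} the increments
$\delta_t=\pi_t-\pi_{t-1}$ satisfy $\delta_t\ge\beta'$ for $1\le t\le p$, and
$\delta_{t+1}\ge\beta'(\delta_t+\dots+\delta_{t-p+1})$ afterwards. Induction
gives $\delta_t\ge\beta'e^{\theta\beta(t-p)}$ for $t\ge1$. Summing and using
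$\pi_0=1$, we get $\pi_t\ge c_ye^{\theta\beta t}$. The budget allows $t$ steps
with $\beta t\ge k/n-o(1)$, and $(\theta-\rho(n/m))k/n=o(1)$.
\end{proof}

\subsection{Comparison with the Kaczmarz and conjugate gradient estimates}

The table shows the decrease in the logarithm of the squared error per $n$
inner products. Its first two rows come from the estimates~\eqref{curves}. We
charge CGLS only for its multiplication by $A$, whereas~\cite{SV} also charges
for the one by $A^T$. The ratios $1/5$ and $1/3$ are those of the experiments
in~\cite{SV}.

\begin{center}
\begin{tabular}{l|ccccc}
$y$ & $1/10$ & $1/5$ & $1/3$ & $1/2$ & $9/10$\\ \hline
Kaczmarz estimate, $(1-\sqrt y)^2$ & 0.468 & 0.306 & 0.179 & 0.086 & 0.003\\
CGLS estimate, $y\log(1/y)$ & 0.230 & 0.322 & 0.366 & 0.347 & 0.095\\
Optimal, $\rho(y)$ & 1.000 & 0.993 & 0.940 & 0.797 & 0.193
\end{tabular}
\end{center}

Kaczmarz's limiting exponent $1$ cannot be exceeded, but $94\%$ of it is
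already available at $m=3n$. At the other end, $\rho(y)\sim2(1-y)$ as $y\to1$.
So on nearly square Gaussian systems an inner product algorithm can improve on
the CGLS estimate by a factor that tends to $2$, and by no more.

\section{Some open problems}

\noindent{\bf Higher accuracy:} We have not tried to optimize the exponent
$1.01$. Some restriction on $k$ is necessary, since the $n(n+1)/2$ inner
products among $n$ rows determine the exact solution. We expect the exponents
found here to remain correct to leading order for all $k=o(n^2)$, but our proof
does not show this.

\medskip
\noindent{\bf Other matrices:} The proof relies on rotation invariance and on
explicit Gaussian integrals. It would be interesting to know whether $\rho(y)$
is also the optimal exponent for matrices with independent $\pm1$ entries, and
what replaces it for the trigonometric sampling matrices of~\cite{SV}.

\end{document}
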